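\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{definition}
    \newtheorem{thm}{Theorem}[section]
    \newtheorem{lemma}[thm]{Lemma}
    \newtheorem{cor}[thm]{Corollary}
    \newtheorem{defn}[thm]{Definition}
    \newtheorem*{rethm}{Theorem}
\theoremstyle{remark}
    \newtheorem*{rmk}{Remark}
    \newtheorem*{notation}{Notation}

\title{The second-order secrecy rate of the\\ binary adversarial wiretap channel}
\author{Claude}
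\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the binary adversarial wiretap channel, an adversary reads a $\rho_r$ fraction of the $n$ transmitted bits and then flips up to a $\rho_w$ fraction of the $n$ bits. Let $0<\rho_w<1/2$ and $0<\rho_r<(1-2\rho_w)^2$, and fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. We show that the longest message which can be sent with average error probability $\epsilon$ and total variation leakage $\delta$ has $nC+L^*\sqrt n+o(\sqrt n)$ bits, and we determine $C$ and $L^*$. The adversary may read adaptively. The constant $C$ is Wang's upper bound on the semantic secrecy capacity, and our codes also show that this bound is tight. The codes are random, not explicit.
\end{abstract}

\section{Introduction}

A wiretap code~\cite{wyner,bcc} must deliver a message to a receiver and keep it from an eavesdropper. In the Wiretap Channel II~\cite{wt2}, the eavesdropper decides which $\rho_r n$ of the $n$ transmitted symbols to see. In the $(\rho_r,\rho_w)$ \emph{adversarial wiretap channel}~\cite{WSN}, it may then use what it has seen to corrupt up to $\rho_w n$ symbols. The sender and the receiver share no key, and the adversary is computationally unbounded.

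For the binary alphabet, Wang~\cite{wang} proved that the semantic secrecy capacity is at least $1-h(\rho_w)-\rho_r$ and at most
\[
C=\max_{0\le x\le 1/2}\bigl[1-h(\rho_w*x)-\rho_r(1-h(x))\bigr].
\]
Here $h$ is the binary entropy function and $\rho_w*x=\rho_w+x-2\rho_wx$. The upper bound is positive exactly when $\rho_r<(1-2\rho_w)^2$. In this range the two bounds differ whenever $\rho_r,\rho_w>0$, so they leave a gap of order $n$ in the optimal message length. We determine that length to within $o(\sqrt n)$.

\begin{rethm}[Theorem~\ref{thm:main}]
Let $0<\rho_w<1/2$ and $0<\rho_r<(1-2\rho_w)^2$, and fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. The largest number of message bits which can be sent with average error probability $\epsilon$ and total variation leakage $\delta$ is
\[nC+L^*(\epsilon,\delta)\sqrt n+o(\sqrt n),\]
where $L^*$ is given by~\eqref{eq:L}. This holds whether or not the adversary reads adaptively. Moreover, the semantic secrecy capacity equals $C$.
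\end{rethm}

The sender reaches the rate $C$ by adding artificial noise to its codeword. The $\sqrt n$ term comes from two fluctuations: the overlap of this noise with the flipped positions, and its overlap with the read positions.

The difficulty in the lower bound is that artificial noise helps a forger. It weakens the correlation between the received word and the true codeword, and the adversary may be able to plant an equally strong correlation with a false codeword by overwriting the bits it reads. We therefore hide a watermark, a random polynomial of degree $\Theta(\log n)$, in the noise. The watermark survives $\rho_wn$ flips, cannot be forged by fixing $\rho_rn$ bits, and costs $o(\sqrt n)$ message bits.

The difficulty in the upper bound is that an arbitrary code does not come with a decomposition into a codeword and artificial noise. We show that any code which is optimal to first order has one. The proof uses the Majority Is Stablest theorem.

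\subsubsection*{Organization}

Section~\ref{sec:prelim} contains the model, the main theorem and a discussion of earlier work. The upper bound is proved in Section~\ref{sec:ub} and the lower bound in Section~\ref{sec:lb}; these can be read independently. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Setup and notation}

\begin{notation}
We abbreviate $r=\rho_r$, $p=\rho_w$ and $b=1-2p$, and assume throughout that
\[0<p<1/2,\qquad 0<r<b^2.\]
We write $\log$ for the binary logarithm and $\Phi$ for the standard normal distribution function. Binary strings are added modulo $2$, and $\abs{x}$ is the Hamming weight. The letters $c$ and $K$ denote positive constants which depend only on $p,r$ and may change from line to line. A random variable is $o_P(\sqrt n)$ if its ratio to $\sqrt n$ tends to $0$ in probability.

We use the following standard facts: Hoeffding's inequality and the central limit theorem, for independent sums and for hypergeometric variables; Bernstein's inequality; and the Efron--Stein inequality. The last says that a function $f$ of independent variables satisfies $\Var f\le\sum_i\E(f-f_i)^2$ whenever each $f_i$ ignores the $i$th variable.
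\end{notation}

A \emph{code} of length $n$ consists of a finite message set $\cM$, a randomized encoder from $\cM$ to $\{0,1\}^n$, and an arbitrary decoder. We write $M$ for the message and $X$ for the transmitted word.

\begin{defn}
An adversary for the {\bf $(r,p)$ adversarial wiretap channel (AWTC)} knows the code and may toss coins. It reads at most $rn$ bits of $X$, and each position may depend on the bits read so far. Its {\bf view} consists of its coins and the positions and values read. As a function of its view it picks $e\in\{0,1\}^n$ with $\abs e\le pn$, and the decoder receives $X+e$. The adversary is {\bf non-adaptive} if the positions read depend only on its coins.
\end{defn}

\begin{defn}[Reliability and secrecy]
A code has {\bf error} at most $\epsilon$ if, for uniform $M$ and every adversary, the decoder outputs $M$ with probability at least $1-\epsilon$. It has {\bf leakage} at most $\delta$ if for every adversary there is a distribution $\nu$ such that, for every $m\in\cM$, the law of the view given $M=m$ is within total variation distance $\delta$ of $\nu$. We let $k^*(n,\epsilon,\delta)$ be the largest value of $\log\abs\cM$ among codes with both properties.
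\end{defn}

\begin{defn}
As in~\cite{wang}, the {\bf semantic secrecy capacity} $C_s$ is the supremum of $\liminf\frac1n\log\abs\cM$ over sequences of codes whose error tends to $0$ and for which the mutual information between $M$ and the view is $e^{-\Omega(n)}$, uniformly over all adversaries and all distributions of $M$.
\end{defn}

The constants in our result come from the function $F(x)=rh(x)-h(p*x)$ on $[0,1]$, which is symmetric about $1/2$. Note that $C=\max F-F(1/2)$.

\begin{lemma}\label{lem:F}
The maximum of $F$ is attained at exactly two points $q$ and $1-q$, where $0<q<1/2$. In particular $C>0$. Let $\dist(x)$ be the distance from $x$ to $\{q,1-q\}$. Every random variable $\xi\in[0,1]$ with mean $\mu$ satisfies
\begin{equation}\label{eq:one}
C-\E F(\xi)+F(\mu)\ge c\bigl(\E\dist(\xi)^2+(\mu-\tfrac12)^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We have
\[(\ln2)F''(x)=\frac{b^2}{p(1-p)+b^2x(1-x)}-\frac r{x(1-x)},\]
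which has the sign of $b^2(1-r)x(1-x)-rp(1-p)$. This expression increases on $[0,1/2]$ from a negative value to $(b^2-r)/4>0$. So $F''<0$ on some interval $(0,x_0)$, and $F''>0$ on $(x_0,1/2]$. Since $F'(0+)=\infty$ and $F'(1/2)=0$, the derivative has a unique zero $q$ in $(0,1/2)$, and $q<x_0$. As $F''(q)<0<F''(1/2)$, compactness gives
\[F(q)-F(x)\ge c\dist(x)^2\ \text{ on }[0,1],\qquad F(x)-F(\tfrac12)\ge c(x-\tfrac12)^2\ \text{ on }[q,1-q].\]
These imply~\eqref{eq:one} when $\mu\in[q,1-q]$. Next, replacing $F$ by the constant $F(q)$ on $[q,1-q]$ gives a concave majorant of $F$. So if $\mu\notin[q,1-q]$, then $\E F(\xi)\le F(\mu)$, and the left side of~\eqref{eq:one} is at least $C$.
\end{proof}

Put $u=1-2q$, and define
\begin{align*}
I_w&=1-h(p*q),&\lambda_w&=h'(p*q),&\sigma_w&=2\lambda_w\sqrt{p(1-p)q(1-q)},\\
I_r&=1-h(q),&\lambda_r&=h'(q),&\sigma_r&=\lambda_r\sqrt{r(1-r)q(1-q)}.
\end{align*}
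Then $C=I_w-rI_r$.

\begin{thm}\label{thm:main}
Let $0<p<1/2$ and $0<r<(1-2p)^2$. For all fixed $\epsilon,\delta>0$ with $\epsilon+\delta<1$,
\[k^*(n,\epsilon,\delta)=nC+L^*(\epsilon,\delta)\sqrt n+o(\sqrt n),\]
where
\begin{equation}\label{eq:L}
L^*(\epsilon,\delta)=\sup_{\substack{0\le\epsilon_0<\epsilon\\0\le\delta_0<\delta}}
\left[\sigma_w\Phi^{-1}\Bigl(\frac{\epsilon-\epsilon_0}{1-\epsilon_0-\delta_0}\Bigr)+\sigma_r\Phi^{-1}\Bigl(\frac{\delta-\delta_0}{1-\epsilon_0-\delta_0}\Bigr)\right].
\end{equation}
Moreover, $C_s=C$. Both statements also hold if only non-adaptive adversaries are allowed.
\end{thm}

In~\eqref{eq:L}, the encoder gives up on reliability with probability $\epsilon_0$ and on secrecy with probability $\delta_0$. The proofs use an equivalent description of $L^*$. Call $L\in\mathbb R$ \emph{feasible} if some random variable $T\in[-\infty,\infty]$ satisfies
\begin{equation}\label{eq:feas}
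\E\,\Phi(T/\sigma_w)\le\epsilon,\qquad\E\,\Phi\bigl((L-T)/\sigma_r\bigr)\le\delta.
\end{equation}

\begin{lemma}\label{lem:mix}
$L^*$ is finite, and every feasible $L$ is at most $L^*$. If $L<L^*$, then some $T$ with at most three values, all finite, satisfies~\eqref{eq:feas} with strict inequalities.
\end{lemma}
\begin{proof}
Let $L<L^*$, and choose $\epsilon_0,\delta_0$ for which the bracket in~\eqref{eq:L} has a value $L'>L$. Let $T$ be $+\infty$ with probability $\epsilon_0$, be $-\infty$ with probability $\delta_0$, and otherwise equal $\sigma_w\Phi^{-1}\bigl(\frac{\epsilon-\epsilon_0}{1-\epsilon_0-\delta_0}\bigr)-\frac{L'-L}2$. Both inequalities are then strict, and they remain so if $\pm\infty$ are replaced by large finite values.

Now let $L$ be feasible. One of $T/\sigma_w$ and $(L-T)/\sigma_r$ is always at least $L/(\sigma_w+\sigma_r)$, so $\Phi(L/(\sigma_w+\sigma_r))\le\epsilon+\delta<1$. Hence $L^*$ is finite.

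As $T$ varies, the pair of expectations in~\eqref{eq:feas} ranges over a compact convex set, and we may assume that it is a coordinatewise minimal point of this set. By the supporting line theorem, $T$ is then almost surely a minimizer on $[-\infty,\infty]$ of
\[\psi(t)=c_1\Phi(t/\sigma_w)+c_2\Phi((L-t)/\sigma_r),\]
for some $c_1,c_2\ge0$ not both zero. If $\psi$ were constant, its values at $\pm\infty$ would give $c_1=c_2$, and then $\epsilon+\delta\ge1$. So $\psi$ is not constant, and taking logarithms in the equation $\psi'(t)=0$ shows that it has at most two solutions. Two finite minimizers would have a third critical point between them. Thus $T$ takes at most one finite value, and it takes one with positive probability because $\epsilon+\delta<1$. Setting $\epsilon_0=\Pr[T=\infty]$ and $\delta_0=\Pr[T=-\infty]$ in~\eqref{eq:feas} gives $L\le L^*$.
\end{proof}

\subsection{Previous work}

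\noindent{\bf Adversarial Wiretap Channels.} An eavesdropper which modifies the bits it reads was studied in~\cite{wt2adv}. The general model, with optimal codes over large alphabets, is from~\cite{WSN}. The closest result to ours is the following.

\begin{rethm}[\cite{wang}]
Let $f(x)=h(p*x)-h(p)-rh(x)$. For the binary AWTC with non-adaptive reads,
\[\max(1-h(p)-r,0)\le C_s\le1-h(p)-r-\min_xf(x).\]
\end{rethm}

Since $f=-F-h(p)$, the upper bound is $C$. It vanishes for $r\ge b^2$, where $F$ is concave, so our assumption $r<b^2$ excludes only channels of capacity zero. The lower bound also appears in~\cite{myopic}, and it is attained by pseudolinear codes in~\cite{pseudo}. We know of no larger published lower bound.
\medskip

\noindent{\bf Random Errors.} In the \emph{random} wiretap channel, each bit is independently flipped with probability $p$ and read with probability $r$. Its secrecy capacity is $C$~\cite{bcc,OU13}, and this remains true if the read positions are chosen adversarially in advance~\cite{soft}. Artificial noise is the channel prefixing of~\cite{bcc}, and our secrecy analysis is a soft-covering argument like that of~\cite{soft}. In these models the errors do not depend on the eavesdropper's view, so forgery is not an issue.
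\medskip

\noindent{\bf Second-order Rates.} Strong converses for memoryless wiretap channels are known; see~\cite{WU,TW}. Yang, Schaefer and Poor bounded the next term.

\begin{rethm}[\cite{YSP}, informal]
For a degraded memoryless wiretap channel, the coefficient of $\sqrt n$ lies between $\sqrt{V_1}\,\Phi^{-1}(\epsilon)+\sqrt{V_2}\,\Phi^{-1}(\delta)$ and $\sqrt{V_3}\,\Phi^{-1}(\epsilon+\delta)$, where $V_1,V_2,V_3$ depend on the channel.
\end{rethm}

They also found the exact coefficient when the main channel is deterministic. The idea of giving up on reliability with some probability in order to gain secrecy is theirs. Second-order rates against an oblivious jammer, without secrecy, are studied in~\cite{KK}.
\medskip

\noindent{\bf Techniques.} The interpolation in Section~\ref{sec:ub} is a continuous form of the telescoping argument of~\cite{bcc}, differentiated as in the area theorem~\cite{area}. Conditioning on an event to strengthen a converse is a change of measure argument, as in~\cite{TW}. Step~2 of Lemma~\ref{lem:stab} adapts the pinning argument of~\cite{pin}. Message-dependent noise was used for keyless authentication in~\cite{auth}. Our watermark is an instance of the spiked tensor model~\cite{spike}, and we bound its cost by the second moment computation which is standard for that model.

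\section{Second-order upper bound}
\label{sec:ub}

As in~\cite{wang}, the adversary reads and writes at random. We first study independent reads and flips, and impose the adversary's budgets at the end.

Until Section~\ref{sec:ubproof}, $(M,X)$ is any pair of finitely valued random variables with $X\in\{0,1\}^n$. Let $E_i\sim\mathrm{Bernoulli}(p)$ and $S_i\sim\mathrm{Bernoulli}(r)$ be independent of each other and of $(M,X)$. Put $Y=X+E$. Let $Z_i=X_i$ if $S_i=1$, and $Z_i=\,?$ otherwise.

\subsection{Interpolating between the two outputs}

An \emph{$(\alpha,\beta)$-observation} $O$ has coordinates which are independent given $(M,X)$. With probability $\alpha$, the coordinate $O_i$ is a \emph{noisy} copy of $X_i$, flipped with probability $p$. With probability $\beta$ it is an \emph{exact} copy, and otherwise it is $?$. The observer is told which case occurred. With $O_{-i}$ denoting $O$ without its $i$th coordinate, put
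\[\xi_i=\Pr[X_i=1\mid M,O_{-i}],\qquad\mu_i=\Pr[X_i=1\mid O_{-i}].\]
Take further independent uniform variables $\omega_i\in[0,1]$, and let $O_i^t$ be $Y_i$ if $\omega_i\le t$ and $Z_i$ otherwise. Then $O^t$ is a $(t,r(1-t))$-observation, $O^0=Z$, and $O^1=Y$.

\begin{lemma}\label{lem:deriv}
Let $\Psi(\alpha,\beta)=I(M;O)/n$ and $\Delta=C-(\partial_\alpha-r\partial_\beta)\Psi$. With $i$ uniform in $\{1,\dots,n\}$,
\[\Delta\ge c\,\E\bigl[\dist(\xi_i)^2+(\mu_i-\tfrac12)^2\bigr],\qquad\abs{\partial_\alpha\Psi-I_w}+\abs{\partial_\beta\Psi-I_r}\le K\sqrt\Delta.\]
In particular, $I(M;O^t)-I(M;O^s)\le(t-s)nC$ for $s\le t$.
\end{lemma}
\begin{proof}
If coordinate $i$ has its own parameters $(\alpha_i,\beta_i)$, then
\[I(M;O)=I(M;O_{-i})+\alpha_iI(M;Y_i\mid O_{-i})+\beta_iI(M;X_i\mid O_{-i}).\]
So $\Psi$ is a polynomial, with $\partial_\alpha\Psi=\E[h(p*\mu_i)-h(p*\xi_i)]$ and $\partial_\beta\Psi=\E[h(\mu_i)-h(\xi_i)]$. Thus $\Delta=\E[C-F(\xi_i)+F(\mu_i)]$, and the first bound is~\eqref{eq:one} applied conditionally on $i$ and $O_{-i}$. The second follows from the first, since $\abs{h(x)-h(q)}\le K\dist(x)$ and $1-h(x)\le K\abs{x-1/2}$ on $[0,1]$, and similarly for $h(p*x)$. The last statement holds because $\Delta\ge0$.
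\end{proof}

We need to control individual outcomes as well as averages. Define
\[J(O)=-\log P(M\mid O),\qquad\bar J(O)=\E[J(O)\mid M,X],\]
where the conditional probability is evaluated at the actual message and observation. Bayes' rule gives
\[\iota_i:=J(O_{-i})-J(O)=\log\frac{P(O_i\mid M,O_{-i})}{P(O_i\mid O_{-i})}.\]
If $\cR$ is an event of positive probability determined by $(M,X)$, let $J_\cR(O)=-\log P(M\mid O,\cR)$.

\begin{lemma}\label{lem:path}
For every observation $O$, every such $\cR$, and $0\le s\le t\le1$:
\begin{enumerate}
\item[(a)] $\E\iota_i^4\le K$ and $\E(J(O)-\bar J(O))^2\le Kn$;
\item[(b)] $\E\bigl[\ind_\cR\abs{J_\cR(O)-J(O)}\bigr]\le2$;
\item[(c)] $\E\bigl(\bar J(O^s)-\bar J(O^t)-(t-s)nC\bigr)^+\le4$;
\item[(d)] $\E\bigl(J(O^s)-J(O^t)-(t-s)nC\bigr)^+\le4+K\sqrt{(t-s)n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $O_i=\,?$, then $\iota_i=0$. Otherwise $\iota_i$ is the difference of the logarithms of two conditional probabilities of the observed bit. Each has bounded fourth moment, because $x\log^4x$ is bounded on $(0,1]$. Now apply the Efron--Stein inequality given $(M,X)$.

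(b) On $\cR$ we have $J_\cR(O)-J(O)=\log\Pr[\cR\mid O]-\log\Pr[\cR\mid M,O]$. Each term contributes at most $\max_x(-x\log x)\le1$.

(c) Let $\cR$ be the event that the expression in parentheses is positive; we may assume $\Pr[\cR]>0$. Lemma~\ref{lem:deriv}, applied to the law of $(M,X)$ given $\cR$, shows that $\E[J_\cR(O^s)-J_\cR(O^t)\mid\cR]\le(t-s)nC$. Now use (b) twice.

(d) The case $(s,t)=(0,1)$ follows from (a) and (c). In general, let $A=\{i:s<\omega_i\le t\}$. Condition on all the $\omega_i$ and on the coordinates outside $A$, where $O^s$ and $O^t$ agree. Applying the first case to the conditional law of $(M,X_A)$ gives
\[\E\bigl(J(O^s)-J(O^t)-\abs AC\bigr)^+\le4+K\,\E\sqrt{\abs A}.\]
Finally, $\abs A$ has mean $(t-s)n$ and variance at most $(t-s)n$.
\end{proof}

\subsection{The structure of nearly optimal codes}

Let $f$ be a $\{0,1\}$-valued function of independent, finitely valued variables. The \emph{influence} of a variable is the probability that $f$ changes when that variable is resampled. The \emph{noise sensitivity} $\NS_\theta(f)$ is the probability that $f$ changes when each variable is resampled independently with probability $\theta$. It is nondecreasing in $\theta$.

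\begin{rethm}[Majority Is Stablest; {\cite[Theorem 4.4]{MOO}}]
For all $a,\theta,\zeta\in(0,1)$ there is $\tau>0$ with the following property. If every value of every variable has probability at least $a$, and all influences of $f$ are at most $\tau$, then
\[\NS_\theta(f)\ge2\Pr[G_2\le z<G_1]-\zeta.\]
Here $\Phi(z)=\E f$, and $G_1,G_2$ are jointly Gaussian with mean $0$, variance $1$ and correlation $1-\theta$.
\end{rethm}

Write $G_2=(1-\theta)G_1+\sqrt{2\theta-\theta^2}\,G'$. The event $G_2\le z<G_1$ holds if $z<G_1\le z+\sqrt\theta$ and $G'\le-1-\abs z$. So for each $\kappa>0$ there is $c_\kappa>0$, independent of $\theta$, such that
\begin{equation}\label{eq:mis}
\kappa\le\E f\le1-\kappa\quad\Longrightarrow\quad\NS_\theta(f)\ge c_\kappa\sqrt\theta,
\end{equation}
provided the influences are small enough in terms of $a$, $\theta$ and $\kappa$.

Call a sequence of pairs $(M,X)$, with $n\to\infty$, \emph{nearly optimal} if
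\[I(M;Y)-I(M;Z)=nC-o(n).\]
The next lemma finds a hidden codeword $\bar v$ behind any such sequence. What matters is that $\bar v$ depends on $(M,X)$ and not on the randomness of the channel.

\begin{lemma}\label{lem:stab}
For a nearly optimal sequence there are functions $\bar v^t=\bar v^t(M,X)\in\{0,1\}^n$, for $0<t<1$, with the following property. Let $t$ and $i$ be uniform and independent of everything else, and compute $\xi_i,\mu_i$ from $O^t$. Then, in probability,
\[\mu_i\to\tfrac12,\qquad\abs{\xi_i-\bar v_i^t}\to q,\qquad\abs{X+\bar v^t}/n\to q.\]
\end{lemma}
\begin{proof}
All posteriors below are computed with $t$ and $i$ known. Let $v_i=\ind\{\xi_i>1/2\}$. Given $(t,i,M,X)$, this is a function of the independent variables $O^t_j$, $j\ne i$, and influences and noise sensitivities refer to this function. Each variable has four possible values, each of probability at least
\[a(t)=\min\bigl(tp,\ r(1-t),\ (1-r)(1-t)\bigr).\]
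Let $\bar v_i^t$ be the more likely value of $v_i$ given $(t,i,M,X)$, with ties broken in favor of $0$.
\medskip

\noindent{\bf Step 1: the noise sensitivity is small.} Obtain $O^{t,\theta}$ from $O^t$ by replacing each coordinate with an exact copy, independently with probability $\theta$. Define $\xi_i^\theta$ and $v_i^\theta$ from $O^{t,\theta}$. If $\theta'\le\theta$, then $O^{t,\theta'}$ is a coordinatewise degraded version of $O^{t,\theta}$.

Fix $\eta\in[0,1]$ and set $\theta=\eta t(1-t)$. As $t$ runs from $0$ to $1$, the parameters of $O^{t,\theta}$,
\[(\alpha,\beta)=(1-\theta)\bigl(t,r(1-t)\bigr)+(0,\theta),\]
move from $(0,r)$ to $(1,0)$ with velocity $(1,-r)+O(\eta)$. Along this path, Lemma~\ref{lem:deriv} gives
\[\frac d{dt}\bigl(I_w\alpha+I_r\beta-\Psi\bigr)\ge\Delta-K\eta\sqrt\Delta\ge\Delta/2-K\eta^2.\]
The left side integrates to $o(1)$ by near optimality. So $\int\Delta\,dt\le K\eta^2+o(1)$, and hence $\E\dist(\xi_i^\theta)\le K\eta+o(1)$. The case $\eta=0$ shows that $\dist(\xi_i)\to0$ and $\mu_i\to1/2$ in probability.

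Since $\xi_i$ is a conditional expectation of $\xi_i^\theta$,
\begin{equation}\label{eq:mod}
\E(\xi_i^\theta-\xi_i)^2=\E(\xi_i^\theta-\tfrac12)^2-\E(\xi_i-\tfrac12)^2\le\E\dist(\xi_i^\theta)+\E\dist(\xi_i)\le K\eta+o(1).
\end{equation}
If $v_i\ne v_i^\theta$, then $\dist(\xi_i)\ge u/4$ or $\abs{\xi_i^\theta-\xi_i}\ge u/4$. Thus $\Pr[v_i\ne v_i^\theta]\le K\eta+o(1)$. Resampling $O^t$ on the replaced coordinates does not change $O^{t,\theta}$, so the triangle inequality gives
\begin{equation}\label{eq:ns}
\E\NS_{\eta t(1-t)}(v_i)\le K\eta+o(1).
\end{equation}

\noindent{\bf Step 2: a little side information has no effect.} Let $W=W_t$ be a function of $(M,X)$ with $\int_0^1H(W_t)\,dt=o(n)$. A superscript $W$ indicates additional conditioning on $W$. We claim that
\begin{equation}\label{eq:side}
\E(\xi_i^W-\xi_i)^2\to0.
\end{equation}
Fix $t$ for the moment. Differentiating as in Lemma~\ref{lem:deriv}, and using that a noisy copy is a degraded exact copy, we get
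\[\frac d{d\theta'}I(W;O^{t,\theta'}\mid M)\ge(1-r)(1-t)\sum_{j=1}^nI(W;X_j\mid M,O_{-j}^{t,\theta'}).\]
By Pinsker's inequality,
\[\int_0^1\E(\xi_i^{W,\theta'}-\xi_i^{\theta'})^2\,d\theta'\le\frac{H(W_t)}{n(1-r)(1-t)}.\]
For $\theta'\le\theta$, degradation gives
\[\E(\xi_i^W-\tfrac12)^2\le\E(\xi_i^{W,\theta'}-\tfrac12)^2\le\E(\xi_i^\theta-\tfrac12)^2+\E(\xi_i^{W,\theta'}-\xi_i^{\theta'})^2.\]
Subtract $\E(\xi_i-\frac12)^2$ and average over $\theta'\in[0,\theta]$ to obtain
\[\E(\xi_i^W-\xi_i)^2\le\E(\xi_i^\theta-\xi_i)^2+\min\Bigl(1,\frac{H(W_t)}{n\theta(1-r)(1-t)}\Bigr).\]
Now put $\theta=\eta t(1-t)$ with $\eta>0$, and average over $t$. The last term tends to $0$ by bounded convergence, and the other is bounded by~\eqref{eq:mod}. Since $\eta$ is arbitrary, \eqref{eq:side} follows.
\medskip

\noindent{\bf Step 3: the influences are small.} Call $x\in[0,1]$ \emph{good} if $\dist(x)\le\gamma$, where $\gamma\le q/2$ is a small constant depending on $p,r$. Choose $\zeta_n>0$ with $\zeta_n\to0$ and $\Pr[\xi_i\text{ is not good}]\le\zeta_n^2$. Let
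\[B=\{j:\Pr[\xi_j\text{ is not good}\mid t,M,X]>\zeta_n\}.\]
Then $\E\abs B\le\zeta_nn$. So $W=(B,X_B)$ has average entropy at most $n(h(\zeta_n)+\zeta_n)=o(n)$. By~\eqref{eq:side}, $\Pr[v_i\ne v_i^W]\to0$.

If $j\in B$, then $W$ reveals $X_j$, so $v_i^W$ does not depend on $O_j^t$. The influence of $j$ on $v_i$ is therefore at most $2\Pr[v_i\ne v_i^W\mid t,i,M,X]$.

Suppose instead that $i,j\notin B$, and reveal the coordinates $O^t_{-ij}$ other than $i$ and $j$. Except with conditional probability $2\zeta_n/a(t)$, the posterior $\xi_i$ is good for all four values of $O_j^t$, and $\xi_j$ is good when $O_i^t=\,?$. Assume both, and put
\[x=\Pr[X_i=1\mid M,O^t_{-ij}],\quad\pi=\Pr[X_j=1\mid M,O^t_{-ij}],\quad\chi=\Cov(X_i,X_j\mid M,O^t_{-ij}).\]
Then $x$ and $\pi$ are good. According as $O_j^t$ is $?$, a noisy $1$, a noisy $0$, an exact $1$ or an exact $0$, the value of $\xi_i$ is
\[x,\qquad x+\frac{b\chi}{p*\pi},\qquad x-\frac{b\chi}{1-p*\pi},\qquad x+\frac\chi\pi,\qquad x-\frac\chi{1-\pi}.\]
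One of the two noisy values moves $x$ away from $1/2$ by at least $b\abs\chi$. Since it is good, $b\abs\chi\le2\gamma$. As $q/2\le\pi\le1-q/2$, all the values lie within $K\gamma$ of $x$. For small $\gamma$ they all lie on the same side of $1/2$. So the influence of $j$ is at most $2\zeta_n/a(t)$.

Neither bound depends on $j$, and $\Pr[i\in B]\to0$. Hence the largest influence on $v_i$ tends to $0$ in probability.
\medskip

\noindent{\bf Step 4: $v_i$ is nearly constant.} Fix $\kappa\in(0,1/2)$. Let $\mathcal E$ be the event that both $t$ and $\Pr[v_i=1\mid t,i,M,X]$ lie in $[\kappa,1-\kappa]$. On $\mathcal E$, the number $a(t)$ is bounded below and $\eta t(1-t)\ge\eta\kappa/2$. For fixed $\eta>0$, Step~3 together with~\eqref{eq:mis} and~\eqref{eq:ns} gives
\[c_\kappa\sqrt{\eta\kappa/2}\,\Pr[\mathcal E]\le K\eta+o(1).\]
Letting $n\to\infty$ and then $\eta\to0$ shows that $\Pr[\mathcal E]\to0$. As $\kappa$ is arbitrary, $\Pr[v_i\ne\bar v_i^t]\to0$. Since $\abs{\xi_i-v_i}\to q$, this proves the second claim.

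For the third claim, apply~\eqref{eq:side} with $W=\abs{X+\bar v^t}$, whose entropy is at most $\log(n+1)$. We get
\[\Pr[X_i\ne v_i\mid t,i,M,W,O^t_{-i}]=\abs{\xi_i^W-v_i}\to q\]
in $L^1$. Take the conditional expectation given $(t,W)$, and replace $v_i$ by $\bar v_i^t$. This shows that $W/n=\Pr[X_i\ne\bar v_i^t\mid t,W]\to q$ in $L^1$.
\end{proof}

We can now bound $J(Y)$ and $J(Z)$ by linear functions of the flips and the reads.

\begin{lemma}\label{lem:lin}
For a nearly optimal sequence there are functions $T_n\in\mathbb R$ and $N,N'\in\{0,1\}^n$ of $(M,X)$ such that $\abs N/n\to q$ and $\abs{N'}/n\to q$ in probability, and
\begin{align*}
J(Y)&\ge T_n\sqrt n+\lambda_wu(\abs E-pn)-2\lambda_w\sum_i(N_i-q)(E_i-p)-o_P(\sqrt n),\\
J(Z)&\le nC+T_n\sqrt n-I_r(\abs S-rn)+\lambda_r\sum_i(N'_i-q)(S_i-r)+o_P(\sqrt n).
\end{align*}
\end{lemma}
\begin{proof}
For a bit $v$, let $g(?,v)=0$, and let
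\[g(o,v)=\begin{cases}1+\log(1-p*q)-\lambda_w\ind\{o\ne v\}&\text{for a noisy bit }o,\\1+\log(1-q)-\lambda_r\ind\{o\ne v\}&\text{for an exact bit }o.\end{cases}\]
This is the value of $\iota_i$ when $O_i=o$, $\mu_i=1/2$ and $\abs{\xi_i-v}=q$. By Lemma~\ref{lem:stab}, $\iota_i-g(O_i^t,\bar v_i^t)\to0$ in probability for uniform $t,i$. By the fourth moment bound in Lemma~\ref{lem:path}(a), the convergence also holds in $L^2$.

Markov's inequality now provides deterministic times $s=s_n\to0$ and $t=t_n\to1$ at which this $L^2$ convergence, averaged over $i$, and the last claim of Lemma~\ref{lem:stab} both hold. Put $N=X+\bar v^t$ and $N'=X+\bar v^s$.

By the Efron--Stein inequality, the variance of $J(O^t)+\sum_ig(O_i^t,\bar v_i^t)$ given $(M,X)$ has expectation $o(n)$. Replacing $O_i^t$ by $Y_i$ in the sum adds a term of conditional variance at most $K(1-t)n=o(n)$. The same argument applies to $O^s$ and $Z$. Centering the sums, we obtain
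\begin{align*}
J(O^t)&=\bar J(O^t)+\lambda_w\sum_i(1-2N_i)(E_i-p)+o_P(\sqrt n),\\
J(O^s)&=\bar J(O^s)-\sum_i\bigl(I_r-\lambda_r(N_i'-q)\bigr)(S_i-r)+o_P(\sqrt n),
\end{align*}
where we used $1+\log(1-q)=I_r+q\lambda_r$. By Lemma~\ref{lem:path}(c) and (d), up to errors $o_P(\sqrt n)$,
\[J(Y)\ge J(O^t)-(1-t)nC,\qquad J(Z)\le J(O^s)+snC,\qquad\bar J(O^s)\le\bar J(O^t)+(t-s)nC.\]
The lemma follows with $T_n\sqrt n=\bar J(O^t)-(1-t)nC$.
\end{proof}

\subsection{Imposing the budgets}
\label{sec:ubproof}

\begin{thm}\label{thm:ub}
Let $\epsilon,\delta>0$ and $\epsilon+\delta<1$. Suppose that for infinitely many $n$ there is a code with $\log\abs\cM\ge nC+L\sqrt n$ which has error at most $\epsilon$ and leakage at most $\delta$ against non-adaptive adversaries. Then $L\le L^*(\epsilon,\delta)$.
\end{thm}
\begin{proof}
Let $M$ be uniform. For a fixed $\zeta>0$, consider the events
\[\mathcal W_w=\{-\zeta\sqrt n\le\abs E-pn\le0\},\qquad\mathcal W_r=\{-\zeta\sqrt n\le\abs S-rn\le0\}.\]
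Their probabilities are bounded away from $0$ for large $n$. An adversary may add an error drawn from the law of $E$ given $\mathcal W_w$, and it may read a set drawn from the law of $S$ given $\mathcal W_r$.

The probability that the decoder is correct on $Y$ while $P(M\mid Y)<1/n$ is at most $1/n$. Also, the set of pairs $(m,z)$ with $P(m\mid z)\ge n/\abs\cM$ has probability at most $1/n$ under any product distribution with $m$ uniform. Hence
\begin{equation}\label{eq:tests}
\begin{aligned}
\epsilon&\ge\Pr[J(Y)>\log n\mid\mathcal W_w]-o(1),\\
\delta&\ge\Pr[J(Z)\le nC+L\sqrt n-\log n\mid\mathcal W_r]-o(1).
\end{aligned}
\end{equation}

We define $T_n\in[-\infty,\infty]$ as a function of $(M,X)$, without reference to $\zeta$. Let
\[\cR=\{\bar J(Z)-\bar J(Y)\ge nC-n^{2/3}\}.\]
Outside $\cR$, put $T_n=+\infty$ if $\bar J(Y)\ge n^{2/3}/2$. Otherwise $\bar J(Z)<nC-n^{2/3}/2$, and we put $T_n=-\infty$. By Lemma~\ref{lem:path}(a), up to an event of probability $o(1)$, the first event in~\eqref{eq:tests} occurs whenever $T_n=+\infty$, and the second occurs whenever $T_n=-\infty$.

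Pass to a subsequence on which $\Pr[\cR]$ converges. If the limit is $0$, put $T_n=0$ on $\cR$. Otherwise, Lemma~\ref{lem:path}(b) shows that $J_\cR-J$ is bounded in $L^1$ given $\cR$. So the law of $(M,X)$ given $\cR$ is nearly optimal. Define $T_n$ on $\cR$ by applying Lemma~\ref{lem:lin} to this law. The two inequalities of that lemma then hold on $\cR$ for $J$ as well as for $J_\cR$.

Fix $(M,X)$ with $\abs N/n=q+o(1)$. By the bivariate central limit theorem,
\[\frac{\abs E-pn}{\sqrt n}\qquad\text{and}\qquad\frac{2\lambda_w}{\sqrt n}\sum_i(N_i-q)(E_i-p)\]
converge jointly to independent centered normal variables, the second with variance $\sigma_w^2$. Thus the second keeps its limit law when we condition on $\mathcal W_w$. In the same way, $\lambda_r\sum_i(N'_i-q)(S_i-r)/\sqrt n$ is asymptotically centered normal with variance $\sigma_r^2$ given $\mathcal W_r$. Therefore~\eqref{eq:tests} gives
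\[\epsilon\ge\E\,\Phi\Bigl(\frac{T_n-K\zeta}{\sigma_w}\Bigr)-o(1),\qquad\delta\ge\E\,\Phi\Bigl(\frac{L-T_n-K\zeta}{\sigma_r}\Bigr)-o(1).\]
Along a further subsequence, $T_n$ converges in distribution on the compact space $[-\infty,\infty]$. Taking this limit and then letting $\zeta\to0$ shows that $L$ is feasible. Lemma~\ref{lem:mix} completes the proof.
\end{proof}

\begin{rmk}
Without the conditioning on $\mathcal W_w$ and $\mathcal W_r$, the same proof gives an upper bound for the random wiretap channel. There $\sigma_w^2$ and $\sigma_r^2$ are replaced by the strictly larger numbers $\lambda_w^2p(1-p)$ and $\sigma_r^2+r(1-r)I_r^2$. If $\epsilon,\delta<1/3$, both quantiles in~\eqref{eq:L} are negative and bounded away from $0$. For such $\epsilon,\delta$, Theorem~\ref{thm:main} then shows that the AWTC carries $\Omega(\sqrt n)$ \emph{more} bits than the random channel with the same parameters.
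\end{rmk}

\section{Second-order lower bound}
\label{sec:lb}

A \emph{cell} is a subcube of $\{0,1\}^n$ in which exactly $\lfloor rn\rfloor$ coordinates are fixed. There are at most $3^n$ cells. We write $U$ for the uniform distribution, so $U(B\mid Q)$ is the density of a set $B$ in a cell $Q$.

We may fix the adversary's coins and assume that it reads exactly $\lfloor rn\rfloor$ bits. Its strategy is then a partition of $\{0,1\}^n$ into cells, together with an error vector for each cell. Our estimates hold for all cells and all error vectors at once, and so they cover adaptive reads.

The receiver will see a word whose correlation with the true codeword is about $ub$ or more. An adversary can plant a correlation of at most about $r$ with a false codeword. We use a watermark only when $r\ge ub$, and the next inequality is what makes it affordable in that case.

\begin{lemma}\label{lem:ineq}
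Let $s=r+(1-r)u^2$. If $r\ge ub$, then $s\sqrt r<b^2$.
\end{lemma}
\begin{proof}
The equation $F'(q)=0$ says that $r\artanh u=b\artanh(bu)$. Let $x$ be a random variable on $[0,u]$ with density proportional to $1/(1-x^2)$, and put $z=\E(1-x^2)=u/\artanh u$. By Jensen's inequality,
\[r=\E\,\frac{b^2(1-x^2)}{1-b^2+b^2(1-x^2)}\le\frac{b^2z}{1-b^2+b^2z},\qquad\text{that is,}\qquad\frac r{b^2}\le r+(1-r)z.\]
It therefore suffices to show that $s(r+(1-r)z)<\sqrt r$. With $y=\sqrt{1-u^2}$, this is equivalent to
\[y^2+(1-z)\bigl(1-(1-r)y^2\bigr)>\frac1{1+\sqrt r}.\]
We have $u\le r/b<\sqrt r$, and so $1-r<y^2$. Comparing power series gives $(\sinh a)/a\le(2+\cosh a)/3$, which at $a=\artanh u$ reads $1-z\ge\frac23(1-y)$. So it is enough that
\[y^2+\tfrac23(1-y)(1-y^4)>\frac1{1+u}.\]
If $u\le3/5$, this holds because $y^2(1+u)=1+u(1-u-u^2)>1$. If $u>3/5$, then $\frac1{1+u}=\frac12+\frac{y^2}{2(1+u)^2}\le\frac12+\frac{y^2}5$. Also $\frac23y^4(1-y)\le\frac{y^2}{10}$, since $y^2(1-y)\le\frac4{27}$. The difference between the two sides is then at least $\frac16-\frac23y+\frac7{10}y^2$, which is positive because its discriminant is $-1/45$.
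\end{proof}

\noindent{\bf The watermark.} If $r<ub$, put $D=1$ and $\vartheta=0$. If $r\ge ub$, use Lemma~\ref{lem:ineq} to fix $r_+\in(r,b^2)$ and $s_+\in(s,1)$ with $s_+\sqrt{r_+}<b^2$, and put
\[D=\Bigl\lceil\frac{\log n}{\log(1/r_+)}\Bigr\rceil,\qquad\vartheta=2b^{-D}\ln n.\]
In this case $r_+^D=\Theta(1/n)$, while $(r_+/b^2)^D$ and $(s_+\sqrt{r_+}/b^2)^D$ decay polynomially in $n$. Hence
\begin{equation}\label{eq:wm}
r_+^D\le1/n,\qquad\vartheta^2=o(n),\qquad\vartheta^2s_+^D=o(\sqrt n).
\end{equation}
For $x\in\{0,1\}^n$, let $\phi(x)\in\mathbb R^{n^D}$ be the $D$th tensor power of the unit vector $((-1)^{x_i}/\sqrt n)_i$. Then
\[\langle\phi(x),\phi(y)\rangle=R(x,y)^D,\qquad\text{where }R(x,y)=1-2\abs{x+y}/n.\]

Consider the following auxiliary experiment, whose probabilities we denote by $\mathbb P$. Choose independently a uniform $X\in\{0,1\}^n$, a uniform string $N$ of weight $\lfloor qn\rfloor$, and a standard Gaussian vector $G_0\in\mathbb R^{n^D}$. The \emph{label} of $X$ is
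\[A=(V,G)=\bigl(X+N,\ \vartheta\phi(X)+G_0\bigr).\]

\noindent{\bf The code.} The parameters are a number $L$ and a random variable $T$ with at most three finite values $T_j$, taken with probabilities $\pi_j$. We use two choices:
\begin{enumerate}
\item[(P1)] $L$ and $T$ do not depend on $n$;
\item[(P2)] $L=-\gamma\sqrt n$ for a fixed $\gamma\in(0,C)$, and $T=-n^{1/8}$.
\end{enumerate}
Let $\cM=\{0,1\}^{\lceil nC+L\sqrt n\rceil}$, and put
\[\ell_j=\lceil nrI_r+(T_j-L)\sqrt n\rceil,\qquad d_j=n(p*q)-T_j\sqrt n/\lambda_w-n^{1/4}.\]
Draw independent copies $A_{m,j,k}$ of $A$, for all $m\in\cM$, all $j$, and $1\le k\le2^{\ell_j}$. To encode $m$, pick $j$ with probability $\pi_j$, pick $k$ uniformly, and transmit a sample from the conditional law of $X$ given $A=A_{m,j,k}$.

For a label $a=(v,g)$, let
\[\cB_j(a)=\{y:\abs{y+v}\le d_j\ \text{ and }\ \langle g,\phi(y)\rangle\ge\ln n\},\]
where the second condition is omitted if $r<ub$. Let $\cD_j(a)=\cB_j(a)$ if this set has density at most $n^{-6}$ in every cell, and let $\cD_j(a)=\emptyset$ otherwise. On input $y$, the decoder outputs $m$ if it is the only message with $y\in\bigcup_{j,k}\cD_j(A_{m,j,k})$. Otherwise its output is arbitrary.
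\medskip

We will use Bernstein's inequality in the following form. If $\Sigma$ is a sum of independent variables in $[0,\tau]$, where $\tau\le n^{-2}$ and $\E\Sigma\le1$, then
\begin{equation}\label{eq:bern}
\Pr\bigl[\abs{\Sigma-\E\Sigma}>n\sqrt\tau\bigr]\le2e^{-n^2/3}.
\end{equation}
This permits a union bound over all messages, cells and error vectors.

\subsection{Secrecy}

For a cell $Q$, let $\Lambda_Q(a)=\mathbb P[X\in Q\mid A=a]/U(Q)$. We first show that the watermark adds only $o(\sqrt n)$ to our bound on $\log\Lambda_Q$.

\begin{lemma}\label{lem:lr}
For fixed $x\in\mathbb R$ and $\gamma>0$, uniformly over cells $Q$,
\begin{align*}
\mathbb P[\log\Lambda_Q(A)>nrI_r+x\sqrt n\mid X\in Q]&\le\Phi(-x/\sigma_r)+o(1),\\
\mathbb P[\log\Lambda_Q(A)>nrI_r+\gamma n\mid X\in Q]&\le e^{-\Omega(n)}.
\end{align*}
\end{lemma}
\begin{proof}
Let $S$ be the set of fixed coordinates of $Q$. Write $f$ for conditional densities of $G$, and $f_0$ for the standard Gaussian density. By Bayes' rule, $\Lambda_Q(A)=\Lambda_1\Lambda_2\Lambda_3$, where
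\[\Lambda_1=\frac{\mathbb P[X\in Q\mid V]}{U(Q)},\qquad\Lambda_2=\frac{f(G\mid V,X\in Q)}{f_0(G)},\qquad\Lambda_3=\frac{f_0(G)}{f(G\mid V)}.\]

The noise $N$ is independent of $V$, and patterns of equal weight on $S$ are equally likely. So on the event $X\in Q$ we have $\Lambda_1\le2^{\abs S}/\binom{\abs S}{\abs{N_S}}$, and therefore
\[\log\Lambda_1\le\abs S\bigl(1-h(\abs{N_S}/\abs S)\bigr)+\log(n+1).\]
The noise is also independent of $X$. Thus, given $X\in Q$, the weight $\abs{N_S}$ is hypergeometric with mean $rqn+O(1)$ and variance $(1+o(1))nr(1-r)q(1-q)$. The central limit theorem with a first-order expansion of $h$ gives the first estimate for $\Lambda_1$, and Hoeffding's inequality gives the second. If $\vartheta=0$, then $\Lambda_2=\Lambda_3=1$ and we are done. So assume that $r\ge ub$.

Let $X'$ be a conditionally independent copy of $X$ given $V$ and $X\in Q$. A Gaussian integration gives
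\[\E[\Lambda_2\mid V,X\in Q]=\E\bigl[\exp(\vartheta^2R(X,X')^D)\bigm|V,X\in Q\bigr].\]
The words $X,X'$ agree on $S$. Outside $S$, they differ from $V$ in two independent uniform subsets of the same relative size $q'=(\abs N-\abs{N_S})/(n-\abs S)$. So $R(X,X')$ is an affine function of a hypergeometric variable, and its mean is $r+(1-r)(1-2q')^2+O(1/n)$. Except for an event of probability $e^{-\Omega(n)}$ over $V$, this mean lies between $0$ and $(s+s_+)/2$. In that case $\abs{R(X,X')}\le s_+$ with probability at least $1-2e^{-cn}$, and~\eqref{eq:wm} gives
\[\E[\Lambda_2\mid V,X\in Q]\le e^{\vartheta^2s_+^D}+2e^{\vartheta^2-cn}=e^{o(\sqrt n)}.\]

Finally, $\E\Lambda_3=1$. Adding a fixed string to both $X$ and $V$, and changing the signs of the corresponding entries of $G$, preserves the joint law and the value of $\Lambda_3$. So $\Lambda_3$ is independent of $X$, and $\E[\Lambda_3\mid X\in Q]=1$.

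By Markov's inequality, given $X\in Q$, we have $\log(\Lambda_2\Lambda_3)\le o(\sqrt n)+2z$ except with probability $2^{1-z}+e^{-\Omega(n)}$. Take $z=n^{1/4}$ for the first estimate and $z=\gamma n/8$ for the second.
\end{proof}

\begin{cor}\label{cor:secrecy}
With probability $1-o(1)$ over the labels, the following holds. Under (P1), the leakage is at most $\E\,\Phi((L-T)/\sigma_r)+o(1)$. Under (P2), the mutual information between the message and the view is $e^{-\Omega(n)}$, uniformly over adversaries and message distributions.
\end{cor}
\begin{proof}
The probability that the encoding of $m$ lies in $Q$, divided by $U(Q)$, equals
\[\sum_{j,k}\pi_j2^{-\ell_j}\Lambda_Q(A_{m,j,k}).\]
Take $\tau=n^{-6}$ under (P1) and $\tau=2^{-\gamma n/2}$ under (P2). Replace by $0$ each term with $\Lambda_Q(A_{m,j,k})>\tau2^{\ell_j}$. The resulting terms are independent and lie in $[0,\tau]$, and their sum has mean
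\[\sum_j\pi_j\,\mathbb P[\Lambda_Q(A)\le\tau2^{\ell_j}\mid X\in Q].\]
By Lemma~\ref{lem:lr} and~\eqref{eq:bern}, with probability $1-o(1)$ every message gives every cell $Q$ probability at least $(1-\delta_n)U(Q)$. Here $\delta_n=\E\,\Phi((L-T)/\sigma_r)+o(1)$ under (P1), and $\delta_n=e^{-\Omega(n)}$ under (P2).

Let $\nu$ be the uniform distribution on the cells of the adversary's partition. The view given $m$ has law $(1-\delta_n)\nu+\delta_n\nu_m$ for some distribution $\nu_m$. Its total variation distance from $\nu$ is at most $\delta_n$. By convexity, its relative entropy with respect to $\nu$ is at most $\delta_nn$, and this bounds the mutual information.
\end{proof}

\subsection{Reliability}

We begin by showing that the watermark cannot be forged by fixing $rn$ bits.

\begin{lemma}\label{lem:forge}
For every $j$, uniformly in $x$, we have $\mathbb P[\cD_j(A)\ne\cB_j(A)\mid X=x]=o(1)$.
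\end{lemma}
\begin{proof}
Suppose first that $r<ub$. Then $d_j/n\to p*q=(1-ub)/2<(1-r)/2$. A uniform point of a cell has at least $(1-r)n$ independent uniform coordinates. So every ball of radius $d_j$ has density $e^{-\Omega(n)}$ in every cell, and $\cD_j=\cB_j$ for large $n$.

Now suppose that $r\ge ub$. Let $H_g=\{y:\langle g,\phi(y)\rangle\ge\ln n\}$, and call $g$ \emph{bad} if $H_g$ has density greater than $n^{-6}$ in some cell. It suffices to show that $G$ is unlikely to be bad. We first treat $G_0$.

Fix a cell $Q$, and call $(y_1,\dots,y_n)\in Q^n$ \emph{spread} if $\abs{R(y_i,y_{i'})}\le r_+$ for all $i\ne i'$. For a spread tuple, $\sum_i\langle G_0,\phi(y_i)\rangle$ is centered Gaussian with variance at most $n+n^2r_+^D\le2n$. Hence all its members lie in $H_{G_0}$ with probability at most $e^{-n\ln^2n/4}$.

For each $y\in Q$, only an $e^{-\Omega(n)}$ fraction of the $y'\in Q$ have $\abs{R(y,y')}>r_+$. So if $U(H_g\mid Q)>n^{-6}$, then by choosing points one at a time we see that at least an $(n^{-6}/2)^n$ fraction of all tuples are spread and contained in $H_g$. By Markov's inequality and a union bound over cells,
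\[\Pr[G_0\text{ is bad}]\le3^n(2n^6)^ne^{-n\ln^2n/4}\le e^{-n}\]
for large $n$. Given $X=x$, the likelihood ratio of $G$ with respect to $G_0$ has second moment $e^{\vartheta^2}$. By Cauchy--Schwarz and~\eqref{eq:wm}, $G$ is bad with probability at most $e^{(\vartheta^2-n)/2}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:accept}
For large $n$ and every $j$, uniformly over $x,y\in\{0,1\}^n$ and $\abs e\le pn$:
\begin{enumerate}
\item[(a)] $\mathbb P[x+e\notin\cD_j(A)\mid X=x]\le\Phi(T_j/\sigma_w)+o(1)$;
\item[(b)] $\abs\cM2^{\ell_j}\,\mathbb P[y\in\cD_j(A)]\le n^{-2}/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:forge}, we may replace $\cD_j$ by $\cB_j$. The distance from $x+e$ to $V$ is $\abs{N+e}$. This is an affine function of a hypergeometric variable, with mean $n(p*q)-u(pn-\abs e)+O(1)$ and variance $O(n)$. If $\abs e\le pn-n^{2/3}$, it exceeds $d_j$ with probability $o(1)$ by Chebyshev's inequality. Otherwise its variance is $(1+o(1))n\sigma_w^2/\lambda_w^2$, and the central limit theorem bounds this probability by $\Phi(T_j/\sigma_w)+o(1)$.

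If $r\ge ub$, then $\langle G,\phi(x+e)\rangle$ is Gaussian with variance $1$ and mean $\vartheta(1-2\abs e/n)^D\ge\vartheta b^D=2\ln n$. So the watermark test fails with probability $o(1)$.

(b) Since $V$ is uniform and $h$ is concave,
\[\mathbb P[\abs{y+V}\le d_j]\le2^{-n(1-h(d_j/n))}\le2^{-nI_w-T_j\sqrt n-\lambda_wn^{1/4}}.\]
On the other hand, $\abs\cM2^{\ell_j}\le4\cdot2^{nI_w+T_j\sqrt n}$.
\end{proof}

\begin{thm}\label{thm:reliability}
Under (P1) or (P2), with probability $1-o(1)$ over the labels, the code has error at most $\E\,\Phi(T/\sigma_w)+o(1)$.
\end{thm}
\begin{proof}
Let $\tau=n^{-6}$. For a position $l$ in the message and a bit $\beta$, let $W_{l,\beta}$ be the union of the sets $\cD_j(A_{m,j,k})$ with $m_l=\beta$. There are at most $2n$ pairs $(l,\beta)$.

For any cell $Q$, the sum $\sum_{m,j,k}U(\cD_j(A_{m,j,k})\mid Q)$ has independent terms in $[0,\tau]$. Its mean is at most $n^{-2}$ by Lemma~\ref{lem:accept}(b). So by~\eqref{eq:bern}, with probability $1-o(1)$,
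\begin{equation}\label{eq:sparse}
U(W_{l,\beta}\mid Q)\le2n^{-2}\qquad\text{for all }l,\beta,Q.
\end{equation}

Fix a cell $Q$ and an error vector $e$ with $\abs e\le pn$. For $B\subseteq\{0,1\}^n$, define
\[w_{m,j,k}(B)=\frac{\pi_j}{\abs\cM2^{\ell_j}}\cdot\frac{\mathbb P[X\in Q,\ X+e\in B\mid A=A_{m,j,k}]}{U(Q)}\cdot\ind\bigl\{\Lambda_Q(A_{m,j,k})\le\tau\abs\cM2^{\ell_j}\bigr\}.\]
These numbers lie in $[0,\tau]$. Let $P_{Q,e}$ be the probability, for a uniform message, that the transmitted word lies in $Q$ and is decoded correctly after $e$ is added. Two distinct messages differ in some position, so
\begin{equation}\label{eq:success}
\frac{P_{Q,e}}{U(Q)}\ge\sum_{m,j,k}w_{m,j,k}\bigl(\cD_j(A_{m,j,k})\bigr)-\sum_{l,\beta}\ \sum_{m,j,k:\,m_l\ne\beta}w_{m,j,k}(W_{l,\beta}).
\end{equation}

The first sum has independent terms, and its mean is
\[\sum_j\pi_j\,\mathbb P\bigl[X+e\in\cD_j(A),\ \Lambda_Q(A)\le\tau\abs\cM2^{\ell_j}\bigm|X\in Q\bigr].\]
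We have $\tau\abs\cM2^{\ell_j}=2^{nI_w+o(n)}$ and $I_w>rI_r$. By Lemmas~\ref{lem:lr} and~\ref{lem:accept}(a), the mean is therefore at least $1-\E\,\Phi(T/\sigma_w)-o(1)$.

For the inner sum indexed by $(l,\beta)$, condition on the labels with $m_l=\beta$. This fixes $W_{l,\beta}$. The terms are then independent, and their total mean is at most $U(W_{l,\beta}\mid Q+e)$. Since $Q+e$ is a cell, \eqref{eq:sparse} applies to this density.

By~\eqref{eq:bern}, with probability $1-o(1)$ all of these sums are within $n^{-2}$ of their respective means, for all $Q$ and $e$ simultaneously. The double sum in~\eqref{eq:success} is then at most $6/n$, and so
\[P_{Q,e}\ge\bigl(1-\E\,\Phi(T/\sigma_w)-o(1)\bigr)U(Q).\]
Sum this over the cells of the adversary's partition, using in each cell the error vector chosen there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:ub} gives the upper bound on $k^*$. For the lower bound, let $L<L^*$, take $T$ from Lemma~\ref{lem:mix}, and use (P1). By Corollary~\ref{cor:secrecy} and Theorem~\ref{thm:reliability}, for every large $n$ some choice of labels has error at most $\epsilon$ and leakage at most $\delta$. Hence $k^*(n,\epsilon,\delta)\ge nC+L\sqrt n$ for large $n$.

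Under (P2), the same two results give $C_s\ge C-\gamma$ for every $\gamma\in(0,C)$. Conversely, Pinsker's inequality, applied to messages distributed uniformly on two values, shows that semantic secrecy forces the leakage to tend to $0$. So $C_s\le C$ by Theorem~\ref{thm:ub}. The upper bounds use only non-adaptive adversaries, and the lower bounds hold against all adversaries.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For positive $\rho_r$ and $\rho_w$, wherever the capacity is nonzero, we have found the first two terms of the optimal message length under average error and total variation leakage with $\epsilon+\delta<1$. We leave three questions open.
\medskip

\noindent{\bf Maximal error.} Theorem~\ref{thm:reliability} uses the fact that the message is uniform and unknown to the adversary. An adversary which knows the message may be able to identify the artificial noise on the positions it reads, and then aim its flips. We do not know whether this changes the $\sqrt n$ term.
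\medskip

\noindent{\bf The next term.} When $r\ge ub$, our bound on the cost of the watermark is a power of $n$ with exponent below $1/2$. It would be interesting to know whether protection against forgery must cost a power of $n$. Our upper bound gives no rate for its $o(\sqrt n)$ term.
\medskip

\noindent{\bf Efficient codes.} Our codes are random and have exponential description length. Can the $\sqrt n$ term be attained with polynomial-time encoding and decoding?

\begin{thebibliography}{99}

\bibitem{wt2adv} V.~Aggarwal, L.~Lai, A.~R. Calderbank and H.~V. Poor. Wiretap channel type II with an active eavesdropper. In \emph{Proc.\ IEEE ISIT}, 2009.

\bibitem{bcc} I.~Csisz\'ar and J.~K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans.\ Inf.\ Theory}, 24, 1978.

\bibitem{myopic} B.~K. Dey, S.~Jaggi and M.~Langberg. Sufficiently myopic adversaries are blind. arXiv:1610.01287.

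\bibitem{soft} Z.~Goldfeld, P.~Cuff and H.~H. Permuter. Semantic-security capacity for wiretap channels of type II. \emph{IEEE Trans.\ Inf.\ Theory}, 62, 2016.

\bibitem{auth} E.~Graves, A.~Beemer, J.~Kliewer, O.~Kosut and P.~Yu. Keyless authentication for AWGN channels. arXiv:2111.06386.

\bibitem{KK} O.~Kosut and J.~Kliewer. Finite blocklength and dispersion bounds for the arbitrarily-varying channel. arXiv:1801.03594.

\bibitem{area} C.~M\'easson, A.~Montanari, T.~Richardson and R.~Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Trans.\ Inf.\ Theory}, 55, 2009.

\bibitem{pin} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans.\ Telecommunications}, 19, 2008.

\bibitem{spike} A.~Montanari and E.~Richard. A statistical model for tensor PCA. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171, 2010. arXiv:math/0503503.

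\bibitem{wt2} L.~H. Ozarow and A.~D. Wyner. Wire-tap channel II. \emph{AT\&T Bell Laboratories Technical Journal}, 63, 1984.

\bibitem{OU13} O.~Ozel and S.~Ulukus. Wiretap channels: implications of the more capable condition and cyclic shift symmetry. \emph{IEEE Trans.\ Inf.\ Theory}, 59, 2013.

\bibitem{pseudo} E.~Ruzomberka, H.~Nikbakht, C.~G. Brinton, D.~J. Love and H.~V. Poor. Derandomizing codes for the binary adversarial wiretap channel of type II. arXiv:2307.04222.

\bibitem{TW} H.~Tyagi and S.~Watanabe. Strong converse using change of measure arguments. \emph{IEEE Trans.\ Inf.\ Theory}, 66, 2020.

\bibitem{wang} C.~Wang. On the capacity of the binary adversarial wiretap channel. arXiv:1605.01330.

\bibitem{WSN} P.~Wang and R.~Safavi-Naini. A model for adversarial wiretap channels. \emph{IEEE Trans.\ Inf.\ Theory}, 62, 2016.

\bibitem{WU} Y.-P. Wei and S.~Ulukus. Partial strong converse for the non-degraded wiretap channel. arXiv:1610.04215.

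\bibitem{wyner} A.~D. Wyner. The wire-tap channel. \emph{Bell System Technical Journal}, 54, 1975.

\bibitem{YSP} W.~Yang, R.~F. Schaefer and H.~V. Poor. Wiretap channels: nonasymptotic fundamental limits. arXiv:1706.03866.

\end{thebibliography}

\end{document}
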